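# The gradient cost of limited memory in smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large scale unconstrained optimization; Limited-memory methods; Negative curvature; Oracle complexity; Lower bounds

**Abstract.** Minimal-memory quasi-Newton and negative curvature methods keep a few vectors and discard everything else. We prove that this costs gradient evaluations, whatever the update formula or search path. Consider functions of $n$ variables with Lipschitz gradient and Hessian, with both constants and the initial gap normalized to one. Let $\epsilon$ be small, $n\le\epsilon^{-3/2}$ and $n\le S\le n^2\sqrt\epsilon$. Then every randomized method that keeps $S$ bits needs $\epsilon^{-7/4}$ evaluations in the worst case, up to logarithmic factors, to reach gradient norm $\epsilon$. A curvilinear method storing five rounded vectors attains this count, even for second-order points. With unrestricted memory, about $n^{1/3}\epsilon^{-3/2}$ evaluations are known to suffice. Hence methods with $n^{4/3-\delta}$ bits are polynomially slower at suitable accuracies, for every fixed $\delta>0$.

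## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and storing an $n\times n$ matrix is unattractive. The curvilinear method of Moré and Sorensen [17] obtains a Newton-type direction and a direction of negative curvature from a factorization of the Hessian. Nocedal's L-BFGS method [19] represents curvature by a few vector pairs. Apostolopoulou, Sotiropoulos and Botsaris [2] took this economy to its limit. They obtained both directions from a single pair, and reported savings in gradient evaluations over L-BFGS with the same memory. Their approach raises a basic question: can a method that keeps only a few vectors use curvature as efficiently as one that remembers everything?

Let the gradient and Hessian have Lipschitz constants $L$ and $\rho$, let $f(0)-\inf f\le\Delta$, and suppose that a point with $\|\nabla f(x)\|\le\epsilon$ is required. Put

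$$K=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad \kappa=L/\sqrt{\rho\epsilon}.$$

Accelerated methods that exploit negative curvature need $\tilde O(K\sqrt\kappa)$ evaluations and a few vectors [8,13]. Methods that store a matrix can do better in moderate dimension. Jiang, Mokhtari and Patitucci [12] obtained the order $n^{1/4}\epsilon^{-13/8}$ with a quasi-Newton method. Adil, Bullins, Sidford and Zhang [1] showed that, for $K,\kappa\ge1$,

$$\tilde O(n^{1/3}K+n) \tag{1.2}$$

gradient evaluations suffice.

The lower bounds of Carmon et al. [9,10] and Zhou [22] place no restriction on memory, so they cannot exceed (1.2). Lower bounds that depend on memory were requested by Woodworth and Srebro [21]. They were obtained for nonsmooth convex functions by Marsden et al. [15] and strengthened in [4,11]. We know of no such bound for the smooth class considered here.

We answer the question in the negative. Suppose that $K$ is at most polynomial in $n$, that $S\ge n$, and that $\kappa$ and $n^2/S$ exceed a fixed power of $\ln n$. We prove that every method with $S$ bits of memory needs

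$$\tilde\Omega\Big(K\min\{\sqrt\kappa,\ n/\sqrt S\}\Big)-n \tag{1.3}$$

evaluations in the worst case. The method may be randomized and may use Hessian-vector products. For example, let $K,\kappa\ge n$ and store $m$ vectors with polylogarithmically many bits per entry. Then (1.3) is of order $K\sqrt{n/m}$, so matching (1.2) requires about $n^{1/3}$ vectors.

The proof makes the method solve many linear systems with one random matrix, which it cannot remember. We borrow the division of a run into segments from Borodin and Cook [5], the reuse of one matrix from [15], and chains of hidden directions from [9]. Conditioning an invariant random matrix on adaptive products follows [6]. The two new ingredients are an estimate for a transfer matrix, with failure probability small enough to survive a union bound over all memory states, and a recursion that fits far more than $n$ successive systems into one smooth function of $n$ variables.

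Section 2 fixes the model and Section 3 studies the transfer matrix. Section 4 constructs the objective function, and Section 5 proves (1.3). A matching algorithm is given in Section 6, followed by conclusions in Section 7.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The space $\mathbb C^d$ is identified with $\mathbb R^{2d}$ through $\langle u,v\rangle=\operatorname{Re}u^*v$. A tilde hides powers of logarithms.

## 2. Preliminaries

Replacing $f(x)$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\,x)$ gives the following normalization.

**Assumption 2.1.** *The function $f\in C^2(\mathbb R^n)$ has a $1$-Lipschitz Hessian, $\|\nabla^2f\|\le\kappa$, and $f(0)-\inf f\le K$.*

A point is *stationary* if $\|\nabla f(x)\|\le1$, and *second-order stationary* if also $\nabla^2f(x)\succeq-I$. In the original units the tolerances are $\epsilon$ and $\sqrt{\rho\epsilon}$.

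**Definition 2.2.** A *method with $S$ bits and $T$ evaluations* has a state in $\{0,1\}^S$, a clock, and an unlimited read-only random seed. At each of $T$ steps it computes a pair $(x,v)$ from these data, receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$ exactly, and updates its state. It then computes an output point from its state and seed. All these maps are arbitrary Borel functions.

This is the model of [21] with Hessian-vector products added. L-BFGS with $m$ pairs of $b$-bit numbers has $S=O(mnb)$, and the method of [2] has $S=O(nb)$.

We use three standard facts [3,20].

**(F1)** Let $v$ be a unit vector and $0\le t<1$. If $u$ is uniform on the unit sphere of $\mathbb C^s$, then $\Pr(|v^*u|^2\ge t)=(1-t)^{s-1}$. On the sphere of $\mathbb R^s$, $\Pr(v^Tu\ge t)\le e^{-st^2/2}$.

**(F2)** If $\mathbb EX=0$ and $\Pr(|X|>t)\le 6e^{-st^2}$ for all $t>0$, then $\mathbb Ee^{\lambda X}\le e^{C\lambda^2/s}$ for all real $\lambda$, with $C$ absolute.

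**(F3)** Let $e_1,\dots,e_J$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. There is an absolute $c>0$ such that, if $k\ln(2J)\le cd$, then with probability at least $1-2e^{-cd}$ every $k$ of these vectors form a matrix with smallest singular value at least $1/2$.

## 3. Properties of the transfer matrix

Let $1\le d\le N/2$. Let $U$ be a Haar distributed $N\times N$ unitary matrix, partitioned so that $U_{11}$ is $d\times d$. Define

$$Y=(I-U_{22})^{-1}U_{21},\qquad M=U_{11}+U_{12}Y .$$

The inverse exists almost surely, since $U$ and $\zeta U$ have the same law for $|\zeta|=1$. We have

$$U(e,Ye)=(Me,Ye),\qquad e\in\mathbb C^d, \tag{3.1}$$

so the *transfer matrix* $M$ is unitary. Such matrices and their laws are classical in scattering theory [16] and in the work of Neretin [18].

**Lemma 3.1.** $\mathbb E\|Y\|_F^2\le N$.

**Proof.** For $|\zeta|<1$ we have $(I-\zeta U_{22})^{-1}\zeta U_{21}=\sum_{j\ge0}\zeta^{j+1}U_{22}^jU_{21}$. By Parseval's identity and Fatou's lemma, the average of its squared Frobenius norm over $|\zeta|=1$ is at most

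$$\sum_{j\ge0}\operatorname{tr}\big(U_{22}^j(I-U_{22}U_{22}^*)U_{22}^{*j}\big)\le N-d,$$

because the sum telescopes. The invariance of the law under $U\mapsto\zeta U$ finishes the proof. □

The next theorem says that $o(N)$ adaptive products reveal little about $M$, although their number may greatly exceed $d$.

**Theorem 3.2.** *Suppose that a deterministic procedure adaptively forms at most $p\le N/2$ products of $U$ or $U^*$ with vectors. There is a Haar distributed $d\times d$ unitary matrix $\Omega$, independent of the answers, such that*

$$\Pr\Big(\|M-\Omega\|_F^2>C_0\,d\sqrt{p/N}\Big)\le e^{-d^2},$$

*where $C_0$ is absolute.*

**Proof.** We may assume that exactly $p$ products are formed and that each enlarges the subspace on which $U$ is known. After $t$ products, let $V$ equal $U$ on this subspace and zero on its orthogonal complement $\mathcal X$. Put $\mathcal Y=U\mathcal X$. Given the answers, $U|_{\mathcal X}$ is a Haar unitary map onto $\mathcal Y$.

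The next product changes $V$ to $V+uv^*$, with unit vectors $v\in\mathcal X$ and $u\in\mathcal Y$. One of them is chosen by the procedure. The other is uniform on the sphere of a complex space of dimension $N-t$.

*(i) The known part of $M$.* Let $E$ be the inclusion of the first $d$ coordinates and $P=I-EE^*$. Suppose that $I-PV$ is invertible, as it is initially. For $a\in\mathbb C^d$ and $y\in\mathcal Y$, solve

$$x=Ea+P(Vx+y) \tag{3.2}$$

and put $\Sigma(a,y)=(E^*(Vx+y),x_{\mathcal X})$, where $x_{\mathcal X}$ is the projection of $x$ on $\mathcal X$. The identities

$$\|x\|^2=\|a\|^2+\|P(Vx+y)\|^2,\qquad \|Vx+y\|^2=\|x\|^2-\|x_{\mathcal X}\|^2+\|y\|^2$$

show that $\Sigma:\mathbb C^d\oplus\mathcal Y\to\mathbb C^d\oplus\mathcal X$ is unitary. Its blocks are therefore contractions. Write $A=\Sigma_{11}$, so that initially $A=0$.

To compute $A$ after the next product, we take $y=(v^*x)u$ in (3.2). Solving for $v^*x$ gives the increment

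$$A_+-A=\frac{\Sigma_{12}u\,v^*\Sigma_{21}}{1-v^*\Sigma_{22}u}. \tag{3.3}$$

Invertibility persists when the denominator is nonzero, which holds almost surely.

The increment has conditional mean zero. Indeed, multiplying the random vector by a uniform phase turns (3.3) into $\zeta X/(1-\zeta w)$, with $\zeta$ uniform on the circle and $|w|\le1$. The average vanishes if $|w|<1$. If $|w|=1$, then $\|\Sigma_{22}u\|=1$, so $\Sigma_{12}u=0$ and $X=0$.

*(ii) The known part stays small.* Fix $Z$ with $\|Z\|\le1$ and let $\xi=\operatorname{Re}\operatorname{tr}Z^*(A_+-A)$. The increment has rank at most one and norm at most $2$, so $|\xi|\le2$. Distinguishing whether $|v^*\Sigma_{22}u|\le1/2$, we obtain

$$|\xi|\le2|v^*\Sigma_{21}Z^*\Sigma_{12}u|+4|v^*\Sigma_{22}u|.$$

By (F1), (F2) and $N-t\ge N/2$, the conditional expectation of $e^{\lambda\xi}$ is at most $e^{C\lambda^2/N}$. After $p$ products, Chernoff's bound gives

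$$\Pr\big(\operatorname{Re}\operatorname{tr}Z^*A>C'd\sqrt{p/N}\big)\le e^{-5d^2}.$$

The unit ball of the operator norm has a $1/2$-net with at most $5^{2d^2}$ points. Hence, except with probability $e^{-d^2}$,

$$\|A\|_F^2\le\|A\|_*\le2C'd\sqrt{p/N}. \tag{3.4}$$

*(iii) The remainder is nearly Haar.* While $\dim\mathcal X>d$, form further products $Uv$ with unit vectors $v\in\mathcal X$ satisfying $v^*\Sigma_{21}=0$. By (3.3), these leave $A$ unchanged. When $\dim\mathcal X=d$, let $R=U|_{\mathcal X}$, and let $O_{12},O_{21}$ be unitary polar factors of $\Sigma_{12},\Sigma_{21}$. Given all the answers, $\Omega=O_{12}RO_{21}$ is Haar distributed.

For $x=(a,Ya)$ define $Ga=Rx_{\mathcal X}$. By (3.1), $\Sigma(a,Ga)=(Ma,R^*Ga)$. The first block rows of $\Sigma$ and of $\Sigma^*$ give

$$\Sigma_{12}G=M-A,\qquad \Sigma_{21}^*R^*G=I-A^*M .$$

If $A$ has singular values $a_i$, then $\Sigma_{12}$ and $\Sigma_{21}$ have singular values $\sqrt{1-a_i^2}$. Let $F$ be the pseudoinverse of $\Sigma_{12}$ after its singular values below $1/2$ are set to zero. Then $\|F\|\le2$ and

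$$\|\Sigma_{21}-O_{21}\|_F\le\|A\|_F,\quad \|F-O_{12}^*\|_F\le2\|A\|_F,\quad \operatorname{rank}(I-F\Sigma_{12})\le2\|A\|_F^2 .$$

Consider the identity

$$\Sigma_{21}^*R^*(I-F\Sigma_{12})G=I-A^*M-\Sigma_{21}^*R^*F(M-A).$$

The left side has rank at most $2\|A\|_F^2$, and the right side has operator norm at most $6$. Both sides therefore have Frobenius norm $O(\|A\|_F)$. The right side is also within Frobenius distance $O(\|A\|_F)$ of $I-\Omega^*M$. Thus $\|M-\Omega\|_F=O(\|A\|_F)$, and (3.4) completes the proof. □

## 4. Construction of the objective function

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also the constants

$$\eta=e^{-14}/12,\qquad \nu=\eta/3,\qquad t_0=\nu\eta/(16\max\sigma').$$

**Definition 4.1.** A *relay of depth $D$* is a triple $(W,h,\omega)$ of smooth functions with $W\ge W(0)=0$, $|h|\le1$ and $0\le\omega\le1$. It is *sound* if, for every $t\in[0,t_0]$,

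$$\|\nabla(W-Dh-tD\omega)(z)\|\le1\quad\text{implies}\quad\omega(z)=1 .$$

The objective will be $W-Dh$, and $\omega$ signals that the work is finished. The parameter $t$ allows this signal to drive another variable.

### 4.1. A single task

Let $\mathcal N$ be a fixed maximal $\eta$-separated subset of the unit sphere of $\mathbb C^d$. Comparing volumes shows that a ball of radius $3\eta$ contains at most $7^{2d}$ of its points.

A *task* is a unit vector $e\in\mathbb C^d$. Its *target* $c$ is a point of $\mathcal N$ nearest to $Me$, so $\|c-Me\|\le\eta$. For $\ell\ge1$ and $z=(a,b,m)\in\mathbb C^d\times\mathbb C^d\times\mathbb C^{N-d}$, put

$$\mathcal R(z)=U(a,\sqrt\ell\,m)-(b,\sqrt\ell\,m),\qquad Q(z)=\tfrac\ell2\|\mathcal R(z)\|^2 .$$

Then $\|\nabla^2Q\|\le4\ell^2$. Choose a smooth $\psi$ that equals $2s$ for $|s|\le3$, is constant near $\pm\infty$, and satisfies $|\psi'|\le2$ and $|\psi|\le8$. For $D_0\ge16/\nu$, define a relay of depth $D_0$ by

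$$W=\tfrac{D_0}{8}\big(Q+\tfrac12\|z\|^2\big),\qquad h=\tfrac18\psi(\langle e,a\rangle),\qquad \omega=\sigma\big(3-\|b-c\|/\eta\big). \tag{4.1}$$

A point *solves* the task if $\|b-c\|\le3\eta$. Near every other point, $\omega$ vanishes.

**Lemma 4.2.** *If $1+\|Ye\|^2\le\nu^2\ell$, then the relay (4.1) is sound.*

**Proof.** At a point satisfying the premise of Definition 4.1, the function $F=Q+\frac12\|z\|^2-\psi(\langle e,a\rangle)$ has $\|\nabla F\|\le\nu$. Taking the inner product with $z$ gives $\|z\|\le2+\nu$, so $\psi'=2$ there.

Let $z_*=(e,Me,Ye/\sqrt\ell)$. By (3.1), $\mathcal R(z_*)=0$ and

$$\langle e,a\rangle-\langle Me,b\rangle=\langle(Me,Ye),\mathcal R(z)\rangle\le\nu\sqrt\ell\,\|\mathcal R(z)\| .$$

With $r=\|z-z_*\|$, it follows that

$$\nu r\ge\langle\nabla F(z),z-z_*\rangle\ge\ell\|\mathcal R(z)\|^2+r^2-\nu\sqrt\ell\,\|\mathcal R(z)\|-\nu r\ge r^2-\nu r-\nu^2/4 .$$

Hence $r\le3\nu=\eta$. Therefore $\|b-c\|\le2\eta$ and $\omega=1$. □

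### 4.2. Composition of relays

The *roughness* $\Gamma$ of a relay is the least number $\Gamma\ge1$ that bounds the operator norms of the second and third derivatives of $W-D_0Q/8$, $Dh$ and $D\omega$. For (4.1) it is $O(D_0)$.

Take $B$ relays $(W,h_j,\omega_j)$ of depth $D\ge B^{10}$, all with the same variable $z$ and the same $W$. Introduce a new vector variable $y$ and orthonormal *directions* $g_1,\dots,g_{B+1}$ in its space. Put

$$\theta=B^{-3},\qquad w=y/(\theta D),\qquad w_j=g_j^Tw,$$

$$\chi(s)=\sigma(10s-8),\qquad \beta(s)=\int_0^s u\,\sigma(2u/\theta-1)\,du,\qquad \phi(s)=\frac{s+2}{B}.$$

Let $C_2=\sup_{s>0}2\chi'(s)/s$ and $\gamma=2C_2+3$, and define

$$\Phi(z,w)=\phi(w_1)+\sum_{j=1}^{B+1}\gamma j\,\beta(w_j)+\sum_{j=1}^{B}\chi(w_j)\big(h_j(z)+\omega_j(z)\phi(w_{j+1})\big), \tag{4.2}$$

$$\Psi(w)=\tfrac12\|w\|^2+C_3B\int_1^{\|w\|}\sigma(4u-4)\,du,\qquad \zeta(w)=\sigma(4-2\|w\|).$$

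The *composed relay* has depth $D'=C_1BD$ and is given by

$$W'=W+D\Psi,\qquad h'=\frac{\zeta\Phi}{C_1B},\qquad \omega'=\zeta\,\chi(w_{B+1}).$$

Near $w=g_j$ only the $j$th relay is active. Its signal pushes $w$ toward $g_{j+1}$, and the variable $z$ is then reused by the next relay.

**Lemma 4.3.** *There are absolute constants $C_1\ge2$, $C_3$ and an integer $B_0$ such that, for $B\ge B_0$, the triple $(W',h',\omega')$ is a relay. If its constituents have roughness at most $\Gamma$, its roughness is $O(\Gamma)$. If they are sound, it is sound.*

**Proof.** On the support of $\zeta$ we have $\|w\|\le2$, so at most six coordinates satisfy $w_j\ge0.8$. Hence $\zeta\Phi$ and its gradient in $w$ are $O(B)$. Choose $C_1$ so that $|h'|\le1$. Then choose $C_3$ so that

$$\|\nabla_w(\zeta\Phi+tC_1B\omega')\|\le C_3B-1,\qquad 0\le t\le t_0. \tag{4.3}$$

*Roughness.* The terms that do not involve $z$ have second and third derivatives $O(DB^4)$ in $w$. These are $O(1)$ in $y$, because $(\theta D)^2\ge DB^4$.

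The remaining terms are $O(1)$ products of $Dh_j$ or $D\omega_j$ with a factor whose $i$th derivative in $y$ is $O(D^{-i/2})$. A function bounded by $D$ with Hessian bounded by $\Gamma$ has gradient at most $2\sqrt{D\Gamma}$. The product rule therefore gives the bound $O(\Gamma)$.

*Soundness.* Suppose that $\|\nabla(W'-D'h'-tD'\omega')\|\le1$. Then

$$\|\nabla_w(\Psi-\zeta\Phi-tC_1B\omega')\|\le\theta .$$

Since $\|\nabla\Psi\|\ge C_3B$ for $\|w\|\ge5/4$, inequality (4.3) gives $\|w\|<5/4$. So $\zeta=1$ near the point.

Write $\nabla\Psi=\lambda w$. Then $1\le\lambda\le1+C_3B$, and $\lambda>1$ implies $\|w\|>1$. The component of $w$ orthogonal to all the $g_j$ has norm at most $\theta$, and

$$\big|\lambda w_j-\gamma j\,\beta'(w_j)-u_j\chi'(w_j)-p_j\big|\le\theta,\qquad 1\le j\le B+1. \tag{4.4}$$

Here $u_j=h_j+\omega_j\phi(w_{j+1})\in[-2,2]$ for $j\le B$, and $u_{B+1}=tC_1B\ge0$. Also $p_1=1/B$ and $p_{j+1}=\chi(w_j)\omega_j/B\in[0,1/B]$.

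Relation (4.4) gives $w_j\ge-\theta$ for all $j$. For large $B$ we have $(2+C_3B)\theta<1/B$, so it also gives

$$p_j=1/B\quad\Longrightarrow\quad w_j\ge\theta. \tag{4.5}$$

In particular, $w_1\ge\theta$. Let $j$ be the largest index with $w_j\ge\theta$. Then $\beta'(w_j)=w_j$, and (4.4) yields $\lambda\ge\gamma j-C_2-1>1$. For $i<j$ with $w_i>0$, it yields

$$2w_i\le(\lambda-\gamma i-C_2)w_i\le1/B+\theta .$$

Thus $|w_i|\le1/B$ for all $i\ne j$. Since $\|w\|>1$, we get $w_j^2\ge1-2/B\ge0.81$. Hence $\chi(w_j)=1$, and $\chi(w_i)=0$ for $i\ne j$.

Suppose that $j\le B$. The gradient in $z$ is then that of $W-Dh_j-\phi(w_{j+1})D\omega_j$, and $0\le\phi(w_{j+1})\le4/B\le t_0$. Soundness of the $j$th relay gives $\omega_j=1$. By (4.5), $w_{j+1}\ge\theta$, contrary to the choice of $j$. So $j=B+1$ and $\omega'=1$. □

Repeated composition produces a tree of tasks and directions. We order them recursively as $g_1$, the first constituent, $g_2$, the second constituent, and so on up to $g_{B+1}$. A point *touches* a direction $g$ if $\|w\|\le2$ and $g^Tw\ge\theta/2$, where $w$ and $\theta$ belong to the level of $g$.

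**Lemma 4.4.** *For each task $i$ in the tree there is a smooth function $h^{(i)}$, not involving the directions after $i$, with the following property. Near any point that neither solves $i$ nor touches a direction after $i$, we have $h=h^{(i)}$ and $\omega=0$.*

**Proof.** For a single task take $h^{(i)}=h$. Otherwise, let $i$ lie in the $j$th constituent. In (4.2), delete the summands with index greater than $j$, and replace the $j$th summand of the second sum by $\chi(w_j)h_j^{(i)}$. Multiplying by $\zeta/(C_1B)$ defines $h^{(i)}$.

If $\|w\|>2$, then $\zeta$ vanishes near the point. Otherwise $w_l<\theta/2$ for all $l>j$, so $\beta(w_l)$ and $\chi(w_l)$ vanish nearby. By induction, $h_j=h_j^{(i)}$ and $\omega_j=0$ nearby as well. □

## 5. The lower bound

Fix $\alpha\ge1$. In this section constants may depend on $\alpha$, and $n$ is large. Write $\Lambda=\ln n$ and assume, for a constant $C\ge10$ specified below, that

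$$\sqrt n\le K\le n^\alpha,\qquad \kappa\ge\Lambda^C,\qquad n\le S\le n^2/\Lambda^C. \tag{5.1}$$

Put $\mu=\min\{\sqrt\kappa,n/\sqrt S\}$ and

$$N=\lfloor n/8\rfloor,\quad d=\lceil n\Lambda^4/\mu\rceil,\quad \ell=N\Lambda^3/d,\quad k=\lfloor d/\Lambda^2\rfloor,\quad q=\lfloor N/\Lambda^5\rfloor .$$

Then $\sqrt n\le d\le N/2$, $\ S\le dk$, $\ \ell^2\le\kappa/\Lambda^2$ and $q/k\ge\mu/\Lambda^8$.

Fix a constant $D_0\ge\max\{16/\nu,B_0^{20\alpha}\}$, and let $n^{1/4}\le\bar D\le n^\alpha$. Starting from (4.1), compose relays of the current depth $D$ in groups of

$$B=\big\lfloor\min\{D^{1/(20\alpha)},\ \bar D/(C_1D)\}\big\rfloor$$

for as long as $B\ge B_0$. Each level uses a new variable $y$ of dimension $\lfloor n/\Lambda\rfloor$. Each node of the tree receives an independent uniform orthonormal frame. The tasks $e_1,\dots,e_J$ are drawn as in (F3). All these choices are independent of one another and of $U$.

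Every level except possibly the last multiplies $\ln D$ by at least $1+1/(20\alpha)$. So there are $O(\ln\ln n)$ levels, and at most $n$ real variables are used. The function will not depend on any remaining variables. The final depth satisfies $\bar D/(C_1B_0)\le D\le\bar D$. Each level multiplies $\Gamma$ and $D/J$ by at most a constant. Hence there is a constant $C_4$ such that $G=\Lambda^{C_4}$ satisfies

$$2\Gamma\le G,\qquad \bar D/G\le J\le n^\alpha .$$

Now take $\bar D=K/(2G)$, $C=2C_4+10$ and $f=W-Dh$. Then

$$\|\nabla^3f\|\le G,\qquad \|\nabla^2f\|\le D_0\ell^2/2+G\le\kappa,\qquad f(0)-\inf f\le K/G .$$

Thus $\sqrt G\,f(x/\sqrt G)$ always satisfies Assumption 2.1. This scaling preserves gradient norms and costs no memory, so we work with $f$.

Fix a method with $S$ bits and $T\le n^{\alpha+1}$ evaluations, and count its output as an additional query.

**Lemma 5.1.** *With probability at least $0.9$, the following implication holds: if the output is stationary, then every task is solved by some query.*

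**Proof.** By Lemma 3.1, $\|Y\|_F^2\le20N$ with probability at least $0.95$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|v^*e_i|^2\le\Lambda^2/d$ for all $i$ and all vectors $v$ in a right singular basis of $Y$. On these events,

$$1+\|Ye_i\|^2\le1+20N\Lambda^2/d\le\nu^2\ell .$$

Lemmas 4.2 and 4.3 then show that $\omega=1$ at every stationary point.

For each $i$, run the method with the same seed on $W-Dh^{(i)}$. This run is determined by the seed, $U$, the tasks and the directions before $i$. Given these data, each later direction is uniform on the sphere of a subspace of dimension at least $n/(2\Lambda)$. Since $\theta\ge n^{-3/20}$ at every level, (F1) shows that a given query touches it with probability at most $e^{-\sqrt n}$. There are only polynomially many tasks, directions and queries. So with probability $1-o(1)$, no run $i$ touches a direction after $i$.

Suppose that all these events hold and that the true run never solves task $i$. By Lemma 4.4 and induction on the steps, it coincides with run $i$. Its output then has $\omega=0$ and is not stationary. □

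**Lemma 5.2.** *With probability $1-o(1)$, no segment of at most $q$ consecutive queries solves $k$ distinct tasks.*

**Proof.** Condition on the seed, the directions and the tasks, and assume the conclusion of (F3). Only $U$ remains random.

Suppose that a segment solves $k$ distinct tasks. Record its starting time and starting state. For each of the first $k$ tasks solved in it, also record:

- the index of the task;
- the first step of the segment that solves it;
- the position of its target in the list of points of $\mathcal N$ within $3\eta$ of the $b$-component of that query.

The number of possible records is at most

$$(T+1)\,2^S(qJ)^k\,7^{2dk}\le e^{5dk}. \tag{5.2}$$

Each record defines a procedure that replays the segment. It recovers each target at the recorded step, treats the signals of tasks not yet recovered as zero, and stops once it has $k$ targets. If the record proves invalid, it returns arbitrary vectors. Apart from the targets, $U$ enters $f$ only through $Q$. So each evaluation requires at most four products with $U$ or $U^*$. For the true record the replay is exact, and the $d\times k$ matrix $\hat C$ of recovered targets satisfies

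$$\|M\mathbf E-\hat C\|_F\le\eta\sqrt k, \tag{5.3}$$

where $\mathbf E$ is the matrix of recorded tasks.

Now fix any record. We bound the probability of (5.3). By (F3), $\mathbf E=\mathbf E_0F$, where $\mathbf E_0$ has orthonormal columns and $\|F^{-1}\|\le2$. Apply Theorem 3.2 with $p=4q$, noting that $C_0d\sqrt{4q/N}\le\eta^2k$. Except with probability $e^{-d^2}$, (5.3) implies

$$\|\Omega\mathbf E_0-\hat CF^{-1}\|_F\le3\eta\sqrt k,$$

where $\Omega$ is independent of $\hat C$. At least half of the columns then have error at most $6\eta$.

Fix a set of $\lceil k/2\rceil$ columns of $\Omega\mathbf E_0$ and expose them in turn. Each is uniform on the sphere of a complex subspace of dimension at least $d-k+1$. A ball of radius $6\eta$ that meets this sphere at $u_0$ contains only unit vectors $u$ with $|u_0^*u|^2\ge1-(12\eta)^2$. By (F1), its probability is at most $(12\eta)^d=e^{-14d}$. Thus (5.3) has probability at most

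$$e^{-d^2}+2^ke^{-7dk}\le2e^{-6dk}.$$

A union bound with (5.2) completes the proof. □

**Theorem 5.3.** *For each $\alpha\ge1$ there are $C$ and $n_0$ with the following property. Let*

$$n\ge n_0,\qquad K\le n^\alpha,\qquad \kappa\ge(\ln n)^C,\qquad n\le S\le n^2/(\ln n)^C .$$

*Suppose that a method with $S$ bits and $T$ evaluations returns a stationary point with probability at least $1/2$ for every function satisfying Assumption 2.1. Then*

$$T\ \ge\ \frac{K\min\{\sqrt\kappa,\ n/\sqrt S\}}{(\ln n)^C}-n .$$

*In particular, the bound holds for finding second-order stationary points.*

**Proof.** Since $\mu\le\sqrt n$, there is nothing to prove if $K<\sqrt n$ or $T>n^{\alpha+1}$. Otherwise (5.1) holds, and there is an outcome in which the method succeeds and the events of both lemmas occur. In that outcome all $J$ tasks are solved within $\lceil(T+1)/q\rceil$ segments, each of which solves fewer than $k$. Therefore

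$$T+1\ge\frac qk\,J-q\ge\frac{K\mu}{2G^2\Lambda^8}-q .$$

Since $q+1\le n$ and $2G^2\Lambda^8\le\Lambda^C$, the result follows. □

## 6. The algorithm

The rate $\tilde O(K\sqrt\kappa)$ is known in real arithmetic [8,13]. To compare it with Theorem 5.3, we verify it in the model of Definition 2.2. The algorithm follows a discrete curve generated from one secant pair at a time. It adapts the restarted momentum scheme of Li and Lin [14] and the perturbed linear term of Carmon and Duchi [7].

Let $K,\kappa\ge1$, let $r>0$ be a small absolute constant, and put

$$\tau=1/(2\kappa),\qquad \delta=\big(r/(nK\kappa)\big)^5,\qquad p=\lceil12\sqrt\kappa\ln(1/\delta)\rceil .$$

**Algorithm 6.1.** Start at $x=0$. Round every stored vector with error at most $\delta^3$.

*Step 1.* Compute $g=\nabla f(x)$. If $\|g\|>r\sqrt\kappa$, replace $x$ by $x-g/\kappa$ and repeat this step.

*Step 2.* Read from the seed a fresh vector $\xi$, uniform in the ball of radius $r^2$. Set $s_{-1}=s_0=0$. For $j=0,\dots,2p$, compute

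$$s_{j+1}=2s_j-s_{j-1}-\tau\Big(g+\xi+\frac{\nabla f(x+\delta s_j)-g}{\delta}+\frac{s_j}{4}\Big).$$

As soon as $\bar s_j=(s_j+s_{j+1})/2$ has norm at least $r$, replace $x$ by $x+\bar s_j$ and go to Step 1.

*Step 3.* Return $x+\hat s$, where $\hat s=p^{-2}\sum_{j=0}^{2p}\min\{j,2p-j\}\,s_j$.

**Theorem 6.2.** *Under Assumption 2.1 with $K,\kappa\ge1$, Algorithm 6.1 uses $O(n\ln(2nK\kappa))$ bits and $O(K\sqrt\kappa\ln(2nK\kappa))$ gradients. It returns a second-order stationary point with probability at least $1/2$.*

**Proof.** Let $H=\nabla^2f(x)+I/4$ and $\tilde g=g+\xi$. In Step 2 we have $\tau\|H\|\le1$ and $\tau\|\tilde g\|\le r$. As long as the vectors $s_j$ have norm at most $14r$,

$$s_{j+1}-2s_j+s_{j-1}=-\tau(\tilde g+Hs_j+\varepsilon_j),\qquad \|\varepsilon_j\|\le\delta. \tag{6.1}$$

Multiplying by $s_{j+1}-s_{j-1}$ and summing gives

$$\tilde g^T\bar s_j+\tfrac12\bar s_j^TH\bar s_j+\frac{3}{8\tau}\|s_{j+1}-s_j\|^2\le14r\delta(2p+1)\le r^3. \tag{6.2}$$

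If $\|\bar s_j\|<r$, then (6.2) gives $\|s_j\|,\|s_{j+1}\|\le3r$, and (6.1) gives $\|s_{j+2}\|\le14r$. Since $\|s_1\|\le2r$, the assumed bound holds throughout Step 2.

When Step 2 moves $x$, (6.2) and Taylor's theorem give a decrease of at least $r^2/8-O(r^3)$. A move in Step 1 decreases $f$ by at least $r^2/2$ before rounding. So every move decreases $f$ by at least $r^2/10$, and there are $O(K)$ moves. The algorithm stores $x$, $g$, $s_j$, $s_{j-1}$, a running sum and counters. All are polynomially bounded in $nK\kappa$, which gives the resource bounds.

In Step 3, summing (6.1) with the stated weights gives

$$\|\tilde g+H\hat s\|\le\frac{\|s_{2p}-2s_p+s_0\|}{\tau p^2}+\delta=O(r).$$

Since $\|\hat s\|\le3r$, the gradient at the output is $O(r)$, and hence at most $1$.

Suppose finally that $\nabla^2f(x)$ has an eigenvalue at most $-1/2$, with unit eigenvector $u$. Except with probability $O(\delta\sqrt n/r^2)$, we can choose the sign of $u$ so that $u^T\tilde g\le-2\delta$. Then $t_j=u^Ts_j$ satisfies

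$$t_{j+1}-2t_j+t_{j-1}\ge\tau(\delta+t_j/4)$$

whenever $t_j\ge0$. By induction, $t_1\ge\tau\delta$ and $t_{j+1}\ge(1+\sqrt\tau/2)t_j$. This would give $t_{2p}\ge1$, so Step 3 is not reached from this $x$. The failure probabilities over all moves sum to $O(r)$. Outside these events, the Hessian at the output is at least $-(1/2+4r)I$. □

**Corollary 6.3.** *Let $L=\rho=\Delta=1$, let $\epsilon$ be sufficiently small, and suppose that $n\le\epsilon^{-3/2}$ and $n\le S\le n^2\sqrt\epsilon$. Every method with $S$ bits needs $\tilde\Omega(\epsilon^{-7/4})$ evaluations in the worst case. If also $S\ge n(\ln n)^2$, the optimal count is $\tilde\Theta(\epsilon^{-7/4})$, for both stationary and second-order stationary points.*

**Proof.** The hypotheses give $n\ge\epsilon^{-1/2}$. Hence $K=\epsilon^{-3/2}\le n^3$ and $n^2/S\ge\kappa=\epsilon^{-1/2}\ge n^{1/3}$. Apply Theorem 5.3 with $\alpha=3$, and Theorem 6.2. □

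For fixed $0<\delta\le1/3$, take $\epsilon=n^{-4/3-2\delta}$ and $S=\lfloor n^{4/3-\delta}\rfloor$. The lower bound then exceeds the unrestricted-memory bound (1.2) by the factor $n^{\delta/2}$, up to logarithms. For $n=\epsilon^{-1/2}$ and nearly linear memory, the two counts are $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$.

## 7. Conclusions

Under the hypotheses of Theorem 5.3, no update formula, negative curvature direction or search curve can compensate for keeping only a few vectors. In the range of Corollary 6.3, five rounded vectors are as effective, up to logarithms, as $n^2\sqrt\epsilon$ bits. Unrestricted memory is polynomially better for finding stationary points once $n$ is polynomially smaller than $\epsilon^{-3/4}$.

These are asymptotic worst-case statements, and they count memory in bits. They do not predict performance on standard test problems. The optimal count for $S$ between $n^2/\kappa$ and $n^2$ is not determined here, and we do not know whether $n^{4/3}$ bits suffice to attain (1.2).
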